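# AKKT-regularity and the Mangasarian–Fromovitz condition in nonlinear semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Andreani, Haeser and Viana extended the Approximate-Karush–Kuhn–Tucker (AKKT) condition to a matrix constraint $G(x)\preceq0$. They also introduced AKKT-regularity, the weakest constraint qualification under which AKKT points are KKT points. We ask how much weaker it is than the Mangasarian–Fromovitz constraint qualification (MFCQ). We prove that wherever AKKT-regularity holds and MFCQ fails, complementarity is redundant in the KKT system. As a consequence, the two conditions differ only on finitely many level sets of $G$ when $G$ is semialgebraic, and at no more than countably many points when $DG$ is injective. In the absence of strictly feasible points, AKKT-regularity throughout a neighborhood forces the constraint to be an equation of constant rank. We also show that the sequential CPLD condition is equivalent to MFCQ, apart from two explicit families of constraints. Finally, we determine the rate of convergence of the multiplier eigenvectors that must be added to AKKT to recover the nonlinear programming theory for diagonal constraints. The augmented Lagrangian method achieves this rate.

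**Keywords** Nonlinear semidefinite programming · Sequential optimality conditions · Constraint qualifications · Complementarity

**Mathematics Subject Classification** 90C22 · 90C46 · 90C30

## 1 Introduction

Nonlinear semidefinite programming (NLSDP) is the minimization of a smooth function over the points where a symmetric matrix $G(x)$ is negative semidefinite. Such constraints are often degenerate. For instance, MFCQ fails at every feasible point if no point is strictly feasible. It is therefore useful to have convergence results that do not depend on MFCQ.

In nonlinear programming (NLP), these results come from sequential optimality conditions. The AKKT condition [3] holds at every local minimizer and at the feasible limit points of many algorithms. It implies the KKT conditions under the cone-continuity property [6]. This property is much weaker than MFCQ. It holds for all affine constraints, and under the constant rank and constant positive linear dependence (CPLD) conditions.

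Andreani, Haeser and Viana [5] extended AKKT to NLSDP and proved that an augmented Lagrangian method generates it. They named the companion constraint qualification AKKT-regularity. They showed by example that it is strictly weaker than MFCQ, and they expected constant rank conditions to reveal a wide gap between the two [5, Sect. 6]. A condition of this kind, called seq-CPLD, was later found by Andreani, Haeser, Mito and Ramírez [4]. It supports the convergence of several algorithms and is strictly weaker than MFCQ. The AKKT condition of [5] is also used to analyze sequential quadratic methods [16], and AKKT-regularity is an instance of the asymptotic regularity of [10].

In this paper we ask how large the gap is. Call a feasible point *exceptional* if it is AKKT-regular and violates MFCQ. For continuously differentiable $G$, we prove the following.

1. At an exceptional point, deleting the complementarity condition does not change which objective functions satisfy KKT (Theorem 1). In particular, if two-sided bounds on all variables are among the diagonal entries of $G$, then AKKT-regularity equals MFCQ at every nonisolated feasible point.
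2. On the exceptional set, $G$ takes finitely many values if it is semialgebraic, and at most countably many if it is analytic. At most countably many exceptional points have an injective derivative (Theorem 2).
3. If there is no strictly feasible point near $\bar x$ and all nearby feasible points are AKKT-regular, then the constraint is locally the equation $G(x)=G(\bar x)$, and $DG$ has constant rank (Theorem 3).
4. The seq-CPLD condition holds if, and only if, MFCQ holds, or $G$ is locally constant, or $G$ is locally a submersion into the traceless matrices (Theorem 4).

These results do not contradict the theorems of [4, 5], but they sharply limit the cases that those theorems add to MFCQ. The cause is that the eigenvectors of the approximate multipliers may converge arbitrarily slowly. Theorem 5 identifies the critical rate.

We know of no earlier upper bound on the gap between these conditions. The closest observation is in [4]: allowing perturbed eigenvectors makes constant rank conditions more demanding than the versions that reduce to NLP. For affine second-order cone constraints, a different constant rank condition is studied in [8]. Our main lemma tilts a degenerate multiplier. The first-order term of this tilt is the off-diagonal block that appears in Pataki's description of badly behaved systems [12], while our conclusion comes from the second-order term. We also use the squaring device of [9] and the rank reduction argument of [11].

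Section 2 collects definitions and rewrites AKKT without eigenvalues. Section 3 proves the loss of complementarity, and Sect. 4 studies the exceptional set. Section 5 classifies seq-CPLD. Section 6 treats the rate of the eigenvectors, and Sect. 7 concludes.

## 2 Preliminaries

We consider the problem

$$\underset{x\in\mathbb R^n}{\text{Minimize}}\ f(x),\quad\text{subject to}\ G(x)\preceq0, \tag{NLSDP}$$

where $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb S^m$ are continuously differentiable. The feasible set is $\mathcal F$. The space $\mathbb S^m$ of symmetric matrices carries the trace inner product, and $[\,\cdot\,]_+$ is the projection onto the positive semidefinite cone $\mathbb S^m_+$. For a subspace $E\subset\mathbb R^m$, let $\mathbb S(E)$ be the set of symmetric matrices with range in $E$, and let $\mathbb S_+(E):=\mathbb S(E)\cap\mathbb S^m_+$. We write $\Phi_x:=DG(x)^*:\mathbb S^m\to\mathbb R^n$.

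For $x\in\mathcal F$, define

$$N(x):=\ker G(x),\qquad K(x):=\Phi_x\big(\mathbb S_+(N(x))\big).$$

The KKT conditions hold at $x$ exactly when $-\nabla f(x)\in K(x)$. For $\Omega\in\mathbb S_+(N(x))$, the function $\langle\Omega,G(\cdot)\rangle$ attains its maximum over $\mathcal F$ at $x$. Hence every tangent direction to $\mathcal F$ at $x$ belongs to the polar cone $K(x)^\circ$.

MFCQ, also called Robinson's condition, holds at $x\in\mathcal F$ if $G(x)+DG(x)h\prec0$ for some $h$. By separation, it fails if, and only if,

$$\Phi_x(W)=0\quad\text{for some nonzero } W\in\mathbb S_+(N(x)). \tag{1}$$

**Definition 1** ([5, Definitions 4 and 6]) A point $\bar x\in\mathcal F$ satisfies *AKKT* if there are $x^k\to\bar x$ and $\Omega^k\in\mathbb S^m_+$ with $\nabla f(x^k)+\Phi_{x^k}(\Omega^k)\to0$, together with orthogonal diagonalizations $G(\bar x)=U\Lambda U^T$ and $\Omega^k=S_k\Lambda_kS_k^T$, such that $S_k\to U$ and

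$$\Lambda_{ii}<0\ \Rightarrow\ (\Lambda_k)_{ii}=0\quad\text{for all large }k.$$

The point is *AKKT-regular* if, for every objective function, AKKT at $\bar x$ implies KKT.

Local minimizers satisfy AKKT [5, Theorem 2], and MFCQ implies AKKT-regularity [5, Theorem 7]. We denote by $\mathcal E$ the set of exceptional points, that is, the AKKT-regular points where MFCQ fails.

Fix $\bar x\in\mathcal F$ and let $p:=\dim N(\bar x)$. For $x$ near $\bar x$, let $E(x)$ be the invariant subspace of $G(x)$ associated with its $p$ largest eigenvalues. Then $N(x)\subset E(x)$ and $E(\bar x)=N(\bar x)$. These eigenvalues are separated from the others, so the corresponding spectral projector is a Lipschitz function of the matrix near $G(\bar x)$.

Nearby subspaces are related by a matrix close to the identity. If $P,Q$ are orthogonal projectors with $\|P-Q\|<1$, then

$$T:=QP+(I-Q)(I-P)\ \text{ maps }\operatorname{Im}P\text{ onto }\operatorname{Im}Q,\qquad\|T-I\|=\|P-Q\|. \tag{2}$$

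Indeed, $T-I=(Q-P)(2P-I)$, so $T$ is invertible, and it maps $\operatorname{Im}P$ into $\operatorname{Im}Q$ and $\ker P$ into $\ker Q$.

**Lemma 1** *Let $A(\bar x)$ be the cone of all limits*

$$\lim_{k\to\infty}\Phi_{x^k}(T_kM_kT_k^T),\qquad x^k\to\bar x,\quad T_k\to I,\quad M_k\in\mathbb S_+(N(\bar x)). \tag{3}$$

*Then AKKT holds at $\bar x$ if, and only if, $-\nabla f(\bar x)\in A(\bar x)$. Thus, AKKT-regularity means that $A(\bar x)=K(\bar x)$, and it implies that $K(\bar x)$ is closed. The cone $A(\bar x)$ is unchanged if $N(\bar x)$ is replaced by $E(x^k)$ in (3).*

*Proof* Given sequences as in Definition 1, take $T_k:=S_kU^T$ and $M_k:=U\Lambda_kU^T$.

Conversely, let $\Omega^k:=T_kM_kT_k^T$ be as in (3). Choose an orthogonal $U$ that diagonalizes $G(\bar x)$ and whose first $p$ columns span $N(\bar x)$. The Gram–Schmidt process applied to $T_kU$ gives orthogonal matrices $Q_k\to U$ whose first $p$ columns span $T_kN(\bar x)$. The other columns lie in $\ker\Omega^k$. Hence $S_k:=Q_k\operatorname{diag}(O_k,I)$ diagonalizes $\Omega^k$ for some orthogonal $p\times p$ matrix $O_k$. Along a subsequence, $S_k\to U\operatorname{diag}(O,I)$, and this limit also diagonalizes $G(\bar x)$. So AKKT holds whenever the limit in (3) is $-\nabla f(\bar x)$.

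Every vector is the gradient of a linear function, and $\operatorname{cl}K(\bar x)\subset A(\bar x)$. This gives the statement on regularity. The last statement follows from (2). □

## 3 Loss of complementarity in the AKKT condition

In this section we show that one degenerate multiplier is enough to make complementarity disappear. We begin with diagonal constraints, where the effect can be computed exactly.

**Proposition 1** *Let $G=\operatorname{diag}(g_1,\dots,g_m)$ and $\bar x\in\mathcal F$. Then $v\in A(\bar x)$ if, and only if, there are $x^k\to\bar x$, $\mu^k\in\mathbb R^m_+$ and $\varepsilon_k\to0$ such that*

$$\sum_{i=1}^m\mu_i^k\nabla g_i(x^k)\to v,\qquad\sum_{i:\,g_i(\bar x)<0}\mu_i^k\le\varepsilon_k\sum_{i=1}^m\mu_i^k. \tag{4}$$

*Proof* Given (3), let $\mu^k$ be the diagonal of $\Omega^k:=T_kM_kT_k^T$. Every limit point of the nonzero $\Omega^k$, normalized to have unit trace, lies in $\mathbb S_+(N(\bar x))$. This gives (4).

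Conversely, assume (4). If $\mu^k=0$ infinitely often, then $v=0$. Otherwise, put $w_k:=(\sqrt{\mu_i^k})_{i=1}^m$. Along a subsequence, $w_k/\|w_k\|\to w\in N(\bar x)$. Take $T_k:=I+(w_k/\|w_k\|-w)w^T$ and $M_k:=\|w_k\|^2ww^T$. Then $T_kM_kT_k^T=w_kw_k^T$, which has diagonal $\mu^k$. □

In NLP, the multipliers of inactive constraints must vanish. In (4) they only have to be small compared with the other multipliers.

**Example 1** (Every feasible point of a linear program may be AKKT) Let

$$G(x):=\operatorname{diag}(x_1,\,-x_1,\,-x_2,\,x_2-1),$$

so that $\mathcal F=\{0\}\times[0,1]$. For any $\bar x\in\mathcal F$ and $v\in\mathbb R^2$, condition (4) holds with $x^k=\bar x$ and $\mu^k=(k+v_1,\,k,\,[-v_2]_+,\,[v_2]_+)$ for large $k$. Thus, every feasible point is AKKT for every objective function, and none is AKKT-regular.

**Remark 1** The Trace-AKKT (TAKKT) condition of [5] replaces the eigenvalue requirement in Definition 1 by $\langle\Omega^k,G(x^k)\rangle\to0$. For diagonal $G$, TAKKT implies AKKT in the sense of Definition 1. Indeed, if the diagonals $\mu^k$ of $\Omega^k$ have a bounded subsequence, then KKT holds. Otherwise, dividing $\sum_i\mu_i^kg_i(x^k)\to0$ by $\sum_i\mu_i^k$ gives (4).

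So the failure of this implication in general, stated in [16, Sect. 2.2], can only be shown by a nondiagonal example. One such example is

$$G(s,Y):=\operatorname{diag}(s,\,-s-s^2,\,Y-I_3),\qquad f:=-\operatorname{tr}Y,\qquad Y\in\mathbb S^3,$$

at the origin. TAKKT holds with $s^k=1/k$, $Y^k=0$ and $\Omega^k=\operatorname{diag}(3k^2+6k,\,3k^2,\,I_3)$. AKKT fails, because matrices of rank at most two cannot have a block converging to $I_3$.

For general constraints, the off-diagonal entries of a tilted multiplier also contribute to the gradient. The next lemma shows that regularity itself provides the means to cancel them. The auxiliary cone $C$ is needed only in Remark 2.

**Lemma 2** *Let $\Phi:\mathbb S^m\to\mathbb R^n$ be linear, let $E\subset\mathbb R^m$ be a subspace, and let $C\subset\mathbb R^n$ be a convex cone containing $0$. Put $K:=\Phi(\mathbb S_+(E))+C$. Assume that:*

*(i) there is a nonzero $W\in\mathbb S_+(E)$ with $-\Phi(W)\in C$;*

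*(ii) $K$ contains every limit of vectors $\Phi(T_kM_kT_k^T)+c_k$, where $T_k\to I$, $M_k\in\mathbb S_+(E)$, $c_k\in C$, and $\|M_k\|\,\|T_k-I\|^2$ is bounded.*

*Then $\Phi(\mathbb S^m_+)\subset K$.*

*Proof* The set $\mathcal W:=\{W\in\mathbb S_+(E):-\Phi(W)\in C\}$ is a convex cone. Choose $W\in\mathcal W$ of maximal rank. Its range $R\ne\{0\}$ then contains the range of every element of $\mathcal W$. Fix $z\in\mathbb R^m$ and write $b(u):=\Phi(zu^T+uz^T)$.

We first show that

$$\pm b(u)\in K\quad\text{for all }u\in R. \tag{5}$$

Choose $a$ with $Wa=u$ and put $T_t:=I+tza^T$. Then

$$\Phi(T_tWT_t^T)-\Phi(W)=t\,b(u)+t^2(a^TWa)\,\Phi(zz^T).$$

Divide by $|t|$ and let $t\to0^\pm$. Since $-\Phi(W)\in C$, hypothesis (ii) gives (5).

Now rescale $W$ so that $Ww=w$ for some unit vector $w$. By (5), there are $M,M'\in\mathbb S_+(E)$ and $c,c'\in C$ with

$$\Phi(M)+c=-b(w),\qquad\Phi(M')+c'=b(w).$$

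Adding these equations gives $M+M'\in\mathcal W$. Hence the range of $M$ lies in $R$, and in particular $Mw\in R$. With $T_t:=I+tzw^T$ and $t>0$, the terms of first order cancel:

$$\Phi\big(T_t(W+tM)T_t^T\big)-\Phi(W)+tc=t^2\big[\Phi(zz^T)+b(Mw)\big]+O(t^3).$$

Dividing by $t^2$ and using (ii), we obtain $\Phi(zz^T)+b(Mw)\in K$. By (5), we also have $-b(Mw)\in K$. Since $K$ is a convex cone, $\Phi(zz^T)\in K$. The matrices $zz^T$ generate $\mathbb S^m_+$, which completes the proof. □

**Theorem 1** *If $\bar x\in\mathcal E$, then*

$$K(\bar x)=DG(\bar x)^*\,\mathbb S^m_+. \tag{6}$$

*In particular, $DG(\bar x)d\preceq0$ for every $d\in K(\bar x)^\circ$, and hence for every tangent direction $d$ to $\mathcal F$ at $\bar x$.*

*Proof* Apply Lemma 2 with $\Phi=\Phi_{\bar x}$, $E=N(\bar x)$ and $C=\{0\}$. Hypothesis (i) is (1), and (ii) follows from Lemma 1 with $x^k=\bar x$. This proves (6). If $d\in K(\bar x)^\circ$, then $\langle DG(\bar x)d,zz^T\rangle\le0$ for all $z$. □

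Condition (6) is not sufficient for AKKT-regularity, as the scalar constraint $x^3\le0$ shows at the origin. In the following two cases, we obtain exact characterizations.

**Corollary 1** *Let $\bar x\in\mathcal F$.*

*(a) Suppose that $d=0$ is the only solution of $DG(\bar x)d\preceq0$. This holds if $x_i-u_i$ and $l_i-x_i$ are diagonal entries of $G$ for every $i$. Then $\bar x$ is AKKT-regular if, and only if, MFCQ holds or $K(\bar x)=\mathbb R^n$. In the latter case, $\bar x$ is isolated in $\mathcal F$.*

*(b) Suppose that $G$ is affine and has no strictly feasible point. Then $\bar x$ is AKKT-regular if, and only if, $K(\bar x)=\operatorname{cl}\Phi_{\bar x}(\mathbb S^m_+)$. In this case, $G(x)\preceq G(\bar x)$ for all $x\in\mathcal F$. Hence no point is AKKT-regular if $\mathcal F$ is bounded and is not a singleton.*

*Proof* (a) If $\bar x\in\mathcal E$, then $K(\bar x)$ is closed, and its polar is $\{0\}$ by Theorem 1. So $K(\bar x)=\mathbb R^n$, and there is no nonzero tangent direction. The converse is clear.

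(b) MFCQ fails everywhere, so necessity follows from Theorem 1 and Lemma 1. Sufficiency holds because $\Phi_x$ is constant, which gives $A(\bar x)\subset\operatorname{cl}\Phi_{\bar x}(\mathbb S^m_+)$. For $x\in\mathcal F$, the direction $x-\bar x$ is tangent. Thus $G(x)-G(\bar x)\preceq0$, and the whole ray from $\bar x$ through $x$ is feasible. □

**Remark 2** The phenomenon persists if equality constraints and further matrix blocks are given separate multipliers, with Definition 1 imposed on each block. Suppose that $\bar x$ is AKKT-regular in this sense. Suppose also that some complementary multiplier with zero total gradient has a nonzero component in the block $G_b$. Let $C$ be the KKT cone of all the other constraints. Lemma 2 then shows that $DG_b(\bar x)^*\Omega$ belongs to the full KKT cone for every $\Omega\succeq0$. For a $1\times1$ block this says nothing, since such a block must be active. This explains why NLP is unaffected.

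## 4 The set where AKKT-regularity improves on MFCQ

In this section we derive global consequences of Theorem 1. The key observation is that an exceptional point is a KKT point for maximizing $\langle Z,G(\cdot)\rangle$ over $\mathcal F$, for all $Z\succeq0$ at once.

**Theorem 2** *The exceptional set has the following properties.*

*(a) Every $\bar x\in\mathcal E$ with $DG(\bar x)$ injective is a strict local maximizer of $\operatorname{tr}G$ on $\mathcal F$. There are at most countably many such points.*

*(b) If $G$ is semialgebraic, then $G(\mathcal E)$ is finite.*

*(c) If $G$ is real analytic, then $G(\mathcal E)$ is at most countable.*

*(d) If $G$ is of class $C^{n+m^2}$, then $G(\mathcal E)$ is totally disconnected.*

*Proof* (a) Suppose that $x^k\to\bar x$, with $x^k\in\mathcal F\setminus\{\bar x\}$ and $\operatorname{tr}G(x^k)\ge\operatorname{tr}G(\bar x)$. A limit point $d$ of $(x^k-\bar x)/\|x^k-\bar x\|$ is tangent and satisfies $\operatorname{tr}DG(\bar x)d\ge0$. But $DG(\bar x)d$ is nonzero by injectivity and negative semidefinite by Theorem 1, a contradiction. Each strict local maximizer is the unique maximizer over the intersection of $\mathcal F$ with some ball of rational center and radius. So there are at most countably many.

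(b)–(d) For $Z\in\mathbb S^m_+$, define

$$\psi_Z(x,V):=\langle Z-VV^T,\,G(x)\rangle,\qquad(x,V)\in\mathbb R^n\times\mathbb R^{m\times m}.$$

Let $\bar x\in\mathcal E$. By (6), there is $V$ with $G(\bar x)V=0$ and $\Phi_{\bar x}(VV^T)=\Phi_{\bar x}(Z)$. Hence

$$\nabla_x\psi_Z(\bar x,V)=0,\qquad\nabla_V\psi_Z(\bar x,V)=-2G(\bar x)V=0,\qquad\psi_Z(\bar x,V)=\langle Z,G(\bar x)\rangle.$$

Thus, $\langle Z,G(\bar x)\rangle$ is a critical value of $\psi_Z$. Let $Z$ run over a basis of $\mathbb S^m$ consisting of positive semidefinite matrices. In the resulting coordinates, $G(\mathcal E)$ is contained in a finite product of sets of critical values.

A semialgebraic $C^1$ function has finitely many critical values, because its critical set has finitely many components, each connected by piecewise smooth paths [7]. A real analytic function has finitely many critical values on each compact set [15]. The critical values of a $C^r$ function on $\mathbb R^r$ form a null set [14], which contains no interval. These three facts give (b), (c) and (d), respectively. □

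Thus, for an injective semialgebraic $G$, AKKT-regularity and MFCQ agree at all but finitely many feasible points. The next examples show that the cardinality bounds in Theorem 2 cannot be improved, and that smoothness alone does not give countability.

**Example 2** (Finitely and countably many values) Let $n=1$ and $G(x):=\operatorname{diag}(g(x),-g(x),-1-x^2)$. At a simple zero of $g$, MFCQ fails and $K=\mathbb R$, so the point is exceptional. The choice $g(x)=\prod_{i=1}^q(x-i)$ gives exactly $q$ values. The choice $g(x)=\sin\pi x$ gives countably many values and points, all with injective derivative.

**Example 3** (Uncountably many values for a $C^\infty$ constraint) Take a $C^\infty$ function $\varphi:\mathbb R\to[0,1]$ whose zero set is a Cantor set, with $\int\varphi^2<1$. Put $h(s):=\int_0^s\varphi^2$ and

$$G(x):=\operatorname{diag}\big(x_1,\ x_1^3+x_1\varphi(x_2)^2,\ h(x_2)-1\big).$$

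Let $\bar x=(0,c)$ with $\varphi(c)=0$. Then MFCQ fails, $K(\bar x)=\mathbb R_+\times\{0\}$ and $\varphi'(c)=0$. In (4), the two components of the gradient sum are

$$a=\mu_1+\mu_2(3x_1^2+\varphi^2),\qquad b=2\mu_2x_1\varphi\varphi'+\mu_3\varphi^2,$$

and $\mu_3\le2\varepsilon_k(\mu_1+\mu_2)$ for large $k$. Hence $a\ge0$ and $|b|\le(|\varphi'|+2\varepsilon_k)a$. This proves that $A(\bar x)=K(\bar x)$. Since $h$ is strictly increasing, $G(\mathcal E)$ is uncountable.

We now consider constraints without strictly feasible points. They arise, for instance, whenever an equation is placed in $G$ as two opposite diagonal entries. In this case, regularity on a neighborhood can be characterized with no additional smoothness.

**Theorem 3** *Let $\bar x\in\mathcal F$, and assume that no point in some neighborhood of $\bar x$ satisfies $G(x)\prec0$. The following are equivalent:*

*(a) every feasible point near $\bar x$, including $\bar x$, is AKKT-regular;*

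*(b) $K(\bar x)=\operatorname{Im}\Phi_{\bar x}$, and $DG$ has constant rank near $\bar x$.*

*In this case, $\mathcal F$ coincides near $\bar x$ with the $C^1$ manifold $\{x:G(x)=G(\bar x)\}$.*

*Proof* Write $N:=N(\bar x)\ne\{0\}$ and $\ell:=\operatorname{rank}DG(\bar x)$.

Assume (b). By the constant rank theorem, $G=\Gamma\circ\sigma$ near $\bar x$, where $\sigma$ is a $C^1$ submersion into $\mathbb R^\ell$ with $\sigma(\bar x)=0$, and $\Gamma$ is a $C^1$ embedding. The first part of (b) says that $D\Gamma(0)^*\mathbb S_+(N)=\mathbb R^\ell$. So the set $\{u:\Gamma(u)\preceq0\}$ has no nonzero tangent direction at $0$, and $0$ is isolated in it. This proves the last assertion. For feasible $x$ near $\bar x$, we then have $N(x)=N$ and $K(x)=\operatorname{Im}D\sigma(x)^T$. Moreover, $\operatorname{Im}\Phi_y\subset\operatorname{Im}D\sigma(y)^T$, and the latter subspace depends continuously on $y$. Therefore $A(x)\subset K(x)$, which proves (a).

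Now assume (a). MFCQ at a point yields strictly feasible points arbitrarily close to it. Hence all feasible points near $\bar x$ belong to $\mathcal E$.

*Step 1: $K(\bar x)=\operatorname{Im}\Phi_{\bar x}$.* Let $x\in\mathcal F$ be near $\bar x$. Every regular normal to $\mathcal F$ at $x$ equals $-\nabla f(x)$ for a smooth $f$ that is minimized over $\mathcal F$ at $x$ [13, Theorem 6.11]. It therefore belongs to $A(x)=K(x)\subset\Phi_x(\mathbb S_+(E(x)))$. By Lemma 1, the limiting normal cone to $\mathcal F$ at $\bar x$ is contained in $A(\bar x)=K(\bar x)$.

Let $d\in K(\bar x)^\circ$. The polar of the limiting normal cone is the regular tangent cone [13, Theorem 6.28], so $d$ is a regular tangent. That is, for each $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. For all $x\in\mathcal F\cap B(\bar x,\delta)$ and $t\in(0,\delta)$, some $x'\in\mathcal F$ satisfies $\|x'-x-td\|\le\varepsilon t$.

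Put $t_0:=\delta/(2\|d\|+2)$. Starting at $\bar x$, take $j$ such steps with $t=t_0/j$, interpolate linearly, and let $j\to\infty$. The Arzelà–Ascoli theorem gives a curve $\gamma:[0,t_0]\to\mathcal F$ with $\gamma(0)=\bar x$ and

$$\|\gamma(s)-\gamma(s')-(s-s')d\|\le\varepsilon|s-s'|.$$

For almost every $s$, the derivative $\gamma'(s)$ exists, $\|\gamma'(s)-d\|\le\varepsilon$, and both $\pm\gamma'(s)$ are tangent to $\mathcal F$ at $\gamma(s)$. For small such $s$, Theorem 1 gives $DG(\gamma(s))\gamma'(s)=0$. Letting $s\to0$ and then $\varepsilon\to0$, we obtain $DG(\bar x)d=0$. Hence $K(\bar x)^\circ\subset\ker DG(\bar x)$. Since $K(\bar x)$ is closed, it equals $L:=\operatorname{Im}\Phi_{\bar x}$.

*Step 2: constant rank.* Let $\Pi$ be the orthogonal projection onto $L$, and define

$$\Psi_{x,T}:\mathbb S(N)\to\mathbb R^n,\qquad\Psi_{x,T}(M):=\Phi_x(TMT^T).$$

Let $P$ be the projector onto $N$. By Step 1, there is $M\in\mathbb S_+(N)$ with $\Phi_{\bar x}(M)=-\Phi_{\bar x}(P)$. Thus, $\Pi\Psi_{\bar x,I}$ is onto $L$, and its kernel contains $P+M$, which is positive definite on $N$. By continuity, for $(x,T)$ near $(\bar x,I)$, the map $\Pi\Psi_{x,T}$ is also onto $L$, and its kernel contains a matrix that is positive definite on $N$. The kernel is therefore spanned by such matrices.

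We claim that $\ker\Psi_{x,T}=\ker\Pi\Psi_{x,T}$ for $(x,T)$ near $(\bar x,I)$. Otherwise, there are $(x^k,T_k)\to(\bar x,I)$ and $M_k\in\mathbb S_+(N)$ such that $\Psi_{x^k,T_k}(M_k)$ is a unit vector in $L^\perp$. A limit point of these vectors lies in $A(\bar x)=L$, which is impossible.

So $\Psi_{x,T}$ has constant rank $\ell$, and its kernel contains a matrix that is positive definite on $N$. Consequently,

$$\Psi_{x,T}(\mathbb S_+(N))=\operatorname{Im}\Psi_{x,T},$$

and this subspace depends continuously on $T$. For each fixed $x$ near $\bar x$, both hypotheses of Lemma 2 therefore hold with $\Phi=\Phi_x$, $E=N$ and $C=\{0\}$. We conclude that $\Phi_x(\mathbb S^m_+)\subset\operatorname{Im}\Psi_{x,I}$, and hence $\operatorname{rank}DG(x)=\ell$. □

The neighborhood in (a) cannot be reduced to one point. For $G(x)=\operatorname{diag}(x_1,-x_1,x_2)$, Corollary 1(b) shows that the origin is AKKT-regular and that no other point of the feasible ray is.

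## 5 The sequential CPLD condition

In this section we determine all constraints that satisfy seq-CPLD. This condition was introduced in [4] as a sufficient condition for AKKT to imply KKT.

**Definition 2** ([4, Sect. 4]) A point $\bar x\in\mathcal F$ satisfies *seq-CPLD* if the following holds for every orthonormal basis $\bar e_1,\dots,\bar e_p$ of $N(\bar x)$ and every $J\subset\{1,\dots,p\}$. If the vectors $\Phi_{\bar x}(\bar e_i\bar e_i^T)$, $i\in J$, are positively linearly dependent, then the vectors $\Phi_x(e_ie_i^T)$, $i\in J$, are linearly dependent for all $x$ near $\bar x$ and all orthonormal $e_1,\dots,e_p$ near $\bar e_1,\dots,\bar e_p$.

The original formulation uses sequences, in which the $e_i$ are eigenvectors of $G(x^k)+\Delta^k$ for arbitrary $\Delta^k\to0$. The two forms agree. Indeed, given orthonormal families converging to a basis of $N(\bar x)$, one can choose $\Delta^k$ so that these families are eigenvectors for simple eigenvalues tending to zero, in any prescribed order.

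**Theorem 4** *A point $\bar x\in\mathcal F$ satisfies seq-CPLD if, and only if, at least one of the following holds:*

*(i) MFCQ holds at $\bar x$;*

*(ii) $G$ is constant near $\bar x$;*

*(iii) $\operatorname{tr}G=0$ near $\bar x$, and $\operatorname{Im}DG(\bar x)$ is the space of all traceless symmetric matrices.*

*Proof* In case (i), there is no positive dependence, by (1). In case (ii), all the vectors in Definition 2 vanish. In case (iii), $G(\bar x)=0$ and $\ker\Phi_{\bar x}=\mathbb RI$. The only dependent family is then the full one, and it remains dependent because $\Phi_x(I)=\nabla\operatorname{tr}G(x)=0$.

Conversely, suppose that seq-CPLD holds and MFCQ fails. Among the matrices $W$ in (1), choose one of minimal rank $j$, and let $R$ be its range. Then

$$\ker\Phi_{\bar x}\cap\mathbb S(R)=\mathbb RW. \tag{7}$$

Indeed, if this intersection contained some $W'\notin\mathbb RW$, the line $W+\mathbb RW'$ would meet the relative boundary of $\mathbb S_+(R)$ at a nonzero matrix of smaller rank.

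Let $\bar B\in\mathbb R^{m\times j}$ have as columns an orthonormal basis of $R$ formed by eigenvectors of $W$. These columns give a positively dependent family in Definition 2, and they can be completed to an orthonormal basis of $N(\bar x)$. Let $x$ be near $\bar x$, and let $B$ be a matrix with orthonormal columns near $\bar B$. By (7) and continuity, the linear map

$$\mathbb S^j\ni M\mapsto\Phi_x(BMB^T)$$

has a kernel of dimension at most one.

Apply seq-CPLD to the columns of $BQ$, where $Q$ is any orthogonal matrix near $I_j$. It follows that this kernel contains a nonzero matrix diagonalized by $Q$. So the kernel is a line, and its generator is diagonalized by every orthogonal $Q$ near $I_j$. Small rotations in the coordinate planes show that the generator is a multiple of $I_j$. Therefore,

$$\Phi_x(BB^T)=0\quad\text{for all $x$ near $\bar x$ and all such $B$ near $\bar B$}. \tag{8}$$

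If $j=m$, then (8) says that $\nabla\operatorname{tr}G=0$ near $\bar x$. Also, $G(\bar x)=0$, and (7) gives $\ker\Phi_{\bar x}=\mathbb RI$. This is case (iii).

If $j<m$, let $H$ be any partial derivative of $G$ at such a point $x$. By (8), $\langle H,P\rangle=0$ for an open set of orthogonal projectors $P$ of rank $j$. These projectors form a connected analytic manifold, so the identity holds for all of them. Hence every sum of $j$ eigenvalues of $H$ is zero. Since $0<j<m$, this forces $H=0$, which is case (ii). □

For $m=2$, case (iii) contains the constraint $\begin{bmatrix}x_1&x_2\\x_2&-x_1\end{bmatrix}\preceq0$ from [5, Sect. 6]. By Theorem 4, every nonconstant example separating seq-CPLD from MFCQ is of this kind. The sequential constant rank condition of [4] implies seq-CPLD, so it can hold without MFCQ only in the same two cases.

## 6 A rate for the eigenvectors that restores complementarity

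The proof of Lemma 2 tilts a multiplier of size $t^{-2}$ by an angle of order $t$. In this section we show that this scaling is critical. We measure the tilt relative to the subspace $E(x^k)$.

**Definition 3** Let $\beta>0$. A point $\bar x\in\mathcal F$ satisfies *$\beta$-AKKT* if there are $x^k\to\bar x$, $T_k\to I$ and $M_k\in\mathbb S_+(E(x^k))$ such that

$$\nabla f(x^k)+\Phi_{x^k}(T_kM_kT_k^T)\to0,\qquad\|M_k\|\,\|T_k-I\|^\beta\to0.$$

The point is *$\beta$-regular* if, for every objective function, $\beta$-AKKT at $\bar x$ implies KKT.

KKT implies $\beta$-AKKT, which implies AKKT by Lemma 1.

We will use the following properties of the augmented Lagrangian method [5, Algorithm 1]. It generates points $x^k$, nondecreasing penalty parameters $\rho_k>0$, and bounded matrices $\bar\Omega^k\succeq0$. The multipliers $\Omega^k:=[\bar\Omega^k+\rho_kG(x^k)]_+$ satisfy $\nabla f(x^k)+\Phi_{x^k}(\Omega^k)\to0$. If $\{\rho_k\}$ is bounded, then $\Omega^k-\bar\Omega^k\to0$.

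**Theorem 5** *The following statements hold.*

*(a) For $\beta\ge1$, every local minimizer of (NLSDP) and every feasible limit point of the augmented Lagrangian method satisfies $\beta$-AKKT.*

*(b) For $\beta\le2$ and $G=\operatorname{diag}(g_1,\dots,g_m)$, the $\beta$-AKKT condition is equivalent to the NLP condition AKKT for the constraints $g_i(x)\le0$. Hence $\beta$-regularity is the cone-continuity property of [6].*

*(c) For $\beta>2$, Theorems 1 and 2 remain true with $\beta$-regularity in place of AKKT-regularity in the definition of $\mathcal E$.*

*Proof* (a) At a local minimizer, the proof of [5, Theorem 2] gives multipliers $\rho_k[G(x^k)]_+\in\mathbb S_+(E(x^k))$. So we may take $T_k=I$.

Now let $x^k\to\bar x\in\mathcal F$ along a subsequence of the method. If $\{\rho_k\}$ is bounded, passing to a further subsequence gives $\Omega=[\Omega+\rho G(\bar x)]_+$ and $\nabla f(\bar x)+\Phi_{\bar x}(\Omega)=0$ for some $\Omega$ and $\rho>0$. The first equation implies $\Omega\in\mathbb S_+(N(\bar x))$, so KKT holds.

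If $\rho_k\to\infty$, put $B_k:=G(x^k)+\bar\Omega^k/\rho_k$, so that $B_k\to G(\bar x)$. Then $\Omega^k=\rho_k[B_k]_+$ has norm $o(\rho_k)$. Its range lies in the invariant subspace of $B_k$ associated with the $p$ largest eigenvalues. The projector onto this subspace differs from the projector onto $E(x^k)$ by $O(1/\rho_k)$. By (2), we can write $\Omega^k=T_kM_kT_k^T$ with $M_k\in\mathbb S_+(E(x^k))$, $\|T_k-I\|=O(1/\rho_k)$ and $\|M_k\|=o(\rho_k)$. This proves $\beta$-AKKT for $\beta\ge1$.

(b) For large $k$, $E(x^k)=N(\bar x)$ is the coordinate subspace of the active constraints. Let $P$ be its projector. The diagonal entries of $T_kM_kT_k^T$ at the inactive indices are nonnegative, and their sum is

$$\big\|(I-P)(T_k-I)M_k^{1/2}\big\|^2\le\|T_k-I\|^2\operatorname{tr}M_k\to0.$$

Discarding these entries gives an AKKT sequence in the NLP sense. Conversely, NLP multipliers supported on the active indices give diagonal matrices $M_k$, and we take $T_k=I$.

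(c) Hypothesis (ii) of Lemma 2 involves only sequences for which $\|M_k\|\,\|T_k-I\|^2$ is bounded. For $\beta>2$, these sequences are admissible in Definition 3 with $x^k=\bar x$. So Theorem 1 holds, and the proof of Theorem 2 uses only its conclusion. □

Thus, for $1\le\beta\le2$, we obtain a necessary optimality condition that the algorithm generates and that agrees with NLP on diagonal constraints. In particular, every point of Example 1 is $\beta$-regular. Other strengthenings of AKKT are known, based on the Jordan product [1] and on projected gradients [2]. Theorem 5 shows how much must be added to the eigenvector formulation itself.

## 7 Conclusions

In NLP, the constraint qualification associated with AKKT is much weaker than MFCQ. For a single semidefinite constraint, the two are almost the same. They differ only where complementarity is redundant, and for semialgebraic data this happens only on finitely many level sets of the constraint. The seq-CPLD condition adds just two explicit families to MFCQ.

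The limitation comes from the optimality condition, since the augmented Lagrangian method satisfies a stronger one. Example 1 also has a practical consequence. A stopping test that bounds the angle between the eigenvectors of the constraint and of the multiplier, without regard to the size of the multiplier, can accept the worst feasible point of a linear program at every tolerance. By Theorem 5, the quantity to control is the size of the multiplier times the square of that angle.

A pointwise characterization of AKKT-regularity for general nonlinear constraints, beyond the necessary condition (6), remains open.
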